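\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,booktabs,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{\underline{Theorem}}[section]
\newtheorem{lemma}{\underline{Lemma}}[section]
\newtheorem{remark}{\underline{Remark}}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\bm{w}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bo}{\bm{0}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{An Arctangent Law for the Worst-Case Uplink Cost of Fine-tuning Large Models in Two-Stage Edge Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In two-stage edge learning, a server pre-trains a model and devices fine-tune it over a wireless uplink. Existing designs allocate delay and energy by minimizing a convergence bound for one fixed algorithm. This paper determines the best accuracy that any algorithm can obtain from given uplink budgets. We consider a $\rho$-smooth, possibly non-convex target loss whose value at the pre-trained model is within $\Delta$ of its infimum. The devices sample from a common distribution, and local computation, the downlink, and shared randomness are free. If the budgets provide a Gaussian-channel capacity of $\frac12\log_2(1+t^2)$ bits per parameter, then, as the model size grows, the minimax expected squared gradient norm converges to exactly
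\[
\frac{2\rho\Delta}{1+t\arctan t}.
\]
The lower bound covers all interactive analog and digital protocols and uses only convex losses. The matching design trains locally with injected noise that grows with the distance traveled, and uploads once. On a single link with one channel use per parameter, $t^2$ is the signal-to-noise ratio, and uncoded transmission with a short index approaches the limit. We also express the limit through the Wasserstein distance between the data of the two stages. Compared with keeping only a perfectly pre-trained model, unrestricted reuse of the pre-training data lowers the minimax value by a factor of at most four.
\end{abstract}

\section{Introduction}
Large models are rarely trained from scratch at the network edge. They are usually pre-trained on general data at a server and then adapted to task-specific data held by devices. Everything that the server learns about the new task must cross a wireless uplink, where each bit costs time and energy. The accuracy that these resources can buy is therefore a basic design quantity.

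Lyu \emph{et al.} \cite{Lyu} modeled this process as centralized pre-training followed by federated stochastic gradient descent (FedSGD). They bounded the average squared gradient norm in terms of the rounds, the batch sizes, and the Wasserstein distance between the two data distributions, and minimized the bound under delay and energy budgets. Related designs treat low-rank adaptation \cite{Wang}, over-the-air meta-learning \cite{Wen}, and movable antennas \cite{MA}. Each of these works analyzes a prescribed algorithm. In particular, the fine-tuning bound of \cite{Lyu} decays only inversely with the number of uploaded bits. Experiments, on the other hand, show that fine-tuning updates can be highly compressible \cite{BitDelta,David}.

Limits that do not depend on the algorithm have been studied from two directions. In \emph{distributed optimization}, Tsitsiklis and Luo \cite{TL} showed by a packing argument that the number of bits per parameter must grow logarithmically in the inverse optimality gap. Alistarh and Korhonen \cite{AK} extended this to randomized multi-node protocols, with upper bounds that match up to constant factors for quadratics in a range of parameters. Lin \emph{et al.} \cite{Lin} characterized the contraction factor of quantized gradient descent for strongly convex losses. For convex optimization over a Gaussian channel, Jha \emph{et al.} \cite{Jha} obtained nearly order-optimal rates when every stochastic gradient is transmitted, and proved that analog coding is then suboptimal at high signal-to-noise ratio (SNR). In \emph{rate-distortion theory}, results are available for the distortion of a model's outputs \cite{Gao}, for the aggregation error within a round \cite{Zhang}, and for the risk of a model sent through a shared random codebook \cite{Sefidgaran}.

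To our knowledge, the exact trade-off between communication and gradient norm has not been determined for smooth losses, even convex ones. Order-wise bounds on the number of bits say little about it, since the accuracy is exponential in that number. Quadratic losses, the usual hard instances, also turn out not to be the worst case (Remark \ref{rem:quad}).

This paper determines the trade-off for large models. We keep the smoothness assumption, the identically distributed device data, and the uplink of \cite{Lyu}, with static channel gains. We charge the delay and energy budgets to the uplink only, and we allow shared randomness. For $t>0$, we write throughout
\begin{align}\label{eq:A}
A=A(t)\triangleq 1+t\arctan t,\qquad \kappa=\kappa(t)\triangleq\sqrt{1+t^2}.
\end{align}
Our contributions are the following.
\begin{itemize}
\item First, we construct a convex $\rho$-smooth loss with initial gap $\Delta$ whose squared gradient norm is at least $2\rho\Delta/A(t)$ outside a cone of half-angle $\arcsin(1/\kappa)$. Locating the cone takes $\log_2\kappa$ bits per parameter. This gives a non-asymptotic lower bound for every protocol (Theorem \ref{thm:converse}).
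\item Next, we give a local training method that matches this bound for all smooth losses, convex or not (Theorem \ref{thm:alg}). Hence $2\rho\Delta/A(t)$ is the exact large-model minimax value at every positive rate (Theorem \ref{thm:main}). On a single link with one channel use per parameter, the design runs in polynomial time and sends the model uncoded. For general links, our encoder takes exponential time.
\item Finally, we relate the limit to the pre-training accuracy and the Wasserstein shift. If only the pre-trained model passes between the stages, the characterization is exact under an explicit condition, and otherwise holds up to replacing $A$ by $A+1$. If the server may also reuse its pre-training data, the minimax value falls by a factor of at most $4$ relative to perfect pre-training, and this bound tends to $1+4/\pi$ at high rates.
\end{itemize}

Several ingredients are borrowed. Training with noisy weights to make a model cheap to transmit goes back to Hinton and van Camp \cite{Hinton}, and was combined with random coding in \cite{Havasi} and with analog transmission in \cite{AirNet}. The optimality of uncoded transmission parallels the classical fact for Gaussian sources \cite{Gastpar}. Our channel arguments use a standard change of measure \cite{PPV}, rejection sampling \cite{Harsha}, and shared random rounding \cite{ILPS}. The new elements are the extremal loss, the noise schedule with its stopping rule, and the proof that the two meet.

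Section II describes the system. Section III proves the lower bound, and Section IV presents the matching design. Section V evaluates the formulas, and Section VI concludes.

\section{System Model}
The system consists of an edge server and $K\ge1$ devices. A model $\w\in\mathbb{R}^q$ incurs loss $l(\w,d)$ on a data sample $d$.

\subsection{Pre-training at the Server}
The server's data have distribution $\mathcal P$ and define the source loss $L(\w)=\E_{d\sim\mathcal P}[l(\w,d)]$. Pre-training produces a model known to all parties. We translate coordinates so that this model is $\bo$.

\subsection{Task-specific Fine-tuning}
Each device can draw any number of independent samples from a distribution $\hat{\mathcal P}$, which defines the target loss $\hat L(\w)=\E_{d\sim\hat{\mathcal P}}[l(\w,d)]$. A \emph{protocol} specifies what the parties compute and transmit, and ends with the server outputting a model $\hat\w$. All parties share a random seed that is independent of the learning instance. The downlink is noiseless and unlimited.

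In a \emph{two-stage protocol}, as in \cite{Lyu}, the server retains only the pre-trained model from the first stage. In a \emph{joint protocol}, it also knows $\mathcal P$ and $L$ and may use them at any time. We measure performance by $\E\|\nabla\hat L(\hat\w)\|^2$. The average over fine-tuning iterates is a special case, obtained by letting $\hat\w$ be a uniformly chosen iterate.

\subsection{Communication Model}
The devices use frequency-division multiple access. Device $k$ has bandwidth $W_k$, known channel power gain $g_k$, and power limit $P_k$, and the noise power spectral density is $N_0$. In time $\tau$, device $k$ has $n_k=\lfloor 2W_k\tau\rfloor$ real channel uses, each of the form
\begin{align}
Y=\sqrt{a_k}\,X+Z,\qquad a_k=2g_k/N_0,
\end{align}
with independent noise $Z\sim\mathcal N(0,1)$. An input $X$ costs energy $X^2$ and may depend on all earlier channel outputs.

\subsection{Delay and Energy Budgets}
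Let $\tau$ and $E$ be the uplink delay and energy budgets. In every execution, the vector of energies spent by the devices must lie in
\[
\mathcal S=\Big\{\bm e:\ 0\le e_k\le P_k\tau\ \ \forall k,\quad \sum\nolimits_k e_k\le E\Big\}.
\]
The capacity that these budgets provide, in nats, is
\begin{align}\label{eq:C}
C=\max_{\bm e\in\mathcal S}\ \sum_{k=1}^K\frac{n_k}{2}\ln\Big(1+\frac{a_ke_k}{n_k}\Big).
\end{align}
In the \emph{large-model regime}, $q\to\infty$ with $\tau=q\bar\tau$, $E=q\bar E$, and all other parameters fixed. Then $C/q$ tends to
\begin{align}\label{eq:c}
c=\max_{0\le\bar e_k\le P_k\bar\tau,\ \sum_k\bar e_k\le\bar E}\ \sum_{k=1}^K W_k\bar\tau\ln\Big(1+\frac{g_k\bar e_k}{N_0W_k\bar\tau}\Big),
\end{align}
which we assume to be positive. The budgets in \cite{Lyu} must also pay for computation and the downlink, so our lower bounds remain valid with that accounting. Our upper bounds concern the uplink cost only.

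\section{Lower Bound Analysis}
\subsection{Assumptions and Definitions on Learning Models}
A function is \emph{$\rho$-smooth} if its gradient is $\rho$-Lipschitz. Its \emph{gap} is its value at $\bo$ minus its infimum. The first two assumptions are in force throughout.

{\bf Assumption 1} (Smooth losses): Both $L$ and $\hat L$ are $\rho$-smooth and bounded below.

{\bf Assumption 2} (Variance bound): For every $\w$ and $d\sim\hat{\mathcal P}$, we have $\E[\nabla l(\w,d)]=\nabla\hat L(\w)$ and $\E\|\nabla l(\w,d)-\nabla\hat L(\w)\|^2\le\alpha^2$.

The benefit of pre-training is described by one of the next two assumptions.

{\bf Assumption 3} (Target gap): The gap of $\hat L$ is at most $\Delta$, where $\Delta>0$.

{\bf Assumption 4} (Pre-training accuracy and shift): The gap of $L$ is at most $\xi$. For every $\w$, the loss $l(\w,\cdot)$ is $\tilde\rho$-Lipschitz in a metric on the data, and the corresponding $1$-Wasserstein distance satisfies $\tilde\rho\,W(\mathcal P,\hat{\mathcal P})\le\delta$. Here $\xi,\delta\ge0$ are not both zero.

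Under Assumption 4, coupling the two distributions gives $|L(\w)-\hat L(\w)|\le\delta$ for all $\w$, as in \cite{Lyu}. Thus Assumption 4 implies Assumption 3 with $\Delta=\xi+2\delta$. We also record that
\begin{align}\label{eq:Akappa}
1\le\kappa\le A\le\kappa^2,
\end{align}
which follows from $t/\kappa\le\arctan t\le t$.

\subsection{Lower Bound}
For a unit vector $\bu$, define the open cone of half-angle $\arcsin(1/\kappa)$,
\[
\mathcal C_{\bu}=\big\{\w:\ \langle\w,\bu\rangle>t\,\|\w-\langle\w,\bu\rangle\bu\|\big\}.
\]
First, we construct a loss that confines all of its small gradients to this cone, together with source losses close to it.

\begin{lemma}\label{lem:hard}
For every $t>0$ and unit vector $\bu$, there is a convex $1$-smooth function $F_{\bu}$ with gap $A/2$ such that $\|\nabla F_{\bu}(\w)\|\ge1$ for all $\w\notin\mathcal C_{\bu}$. Moreover, for every $\lambda\in[0,1]$, there are convex $1$-smooth functions $G_1,G_2,G_3$ satisfying the following bounds, and $G_3$ does not depend on $\bu$.
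\begin{center}
\begin{tabular}{ccc}
\toprule
 & Gap of $G_j$ is at most & $2\sup|F_{\bu}-G_j|$ is at most\\
\midrule
$G_1$ & $\lambda(A+1)/2$ & $(1-\lambda)(A+1)/2$\\
$G_2$ & $1/2+\lambda(A-1)/2$ & $(1-\lambda)(A-1)/2$\\
$G_3$ & $0$ & $(A+1)/2+\kappa$\\
\bottomrule
\end{tabular}
\end{center}
\end{lemma}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

Next, we show that the server cannot locate the cone unless the uplink provides about $\ln\kappa$ nats per parameter.

\begin{lemma}\label{lem:cone}
Let $q\ge2$ and $b,t>0$ satisfy
\begin{align}\label{eq:cond}
(q-1)\ln\kappa\ge C+2b.
\end{align}
Let $\bu$ be uniform on the unit sphere, known to the devices, and independent of the server's initial information. Then every protocol satisfies $\Pr(\hat\w\in\mathcal C_{\bu})\le e^{-b}+3C/b^2$.
\end{lemma}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

Combining the two lemmas gives the lower bound.

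\begin{theorem}\label{thm:converse}
Let $q\ge2$ and $b,t>0$ satisfy \eqref{eq:cond}. In each case below, every protocol of the stated kind has an instance, with convex losses and no gradient noise, on which
\begin{align}\label{eq:converse}
\Pr\big(\|\nabla\hat L(\hat\w)\|^2\ge\eps^2\big)\ge1-e^{-b}-3C/b^2 .
\end{align}
\begin{enumerate}
\item[(a)] Two-stage or joint protocols under Assumption 3, with $\eps^2=2\rho\Delta/A$.
\item[(b)] Two-stage protocols under Assumption 4, with $\eps^2=2\rho(\xi+2\delta)/(A+1)$.
\item[(c)] Two-stage protocols under Assumption 4 when $\xi\,t\arctan t\ge2\delta$, with $\eps^2=2\rho(\xi+2\delta)/A$.
\item[(d)] Joint protocols under Assumption 4 when $\xi=0$, with $\eps^2=4\rho\delta/(A+1+2\kappa)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Set
\[
\hat L(\w)=\frac{\eps^2}{\rho}F_{\bu}\Big(\frac{\rho\w}{\eps}\Big),\qquad L(\w)=\frac{\eps^2}{\rho}G\Big(\frac{\rho\w}{\eps}\Big),
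\]
where $G$ is chosen below. Both losses are convex and $\rho$-smooth, and $\|\nabla\hat L\|\ge\eps$ outside $\mathcal C_{\bu}$. All gaps and uniform distances in Lemma \ref{lem:hard} are multiplied by $\eps^2/\rho$.

In (a), take $G=G_3$. The gap of $\hat L$ is $\Delta$. In (b), take $G=G_1$ with $\lambda=\xi/(\xi+2\delta)$. In (c), take $G=G_2$ with $\lambda$ defined by $1+\lambda(A-1)=A\xi/(\xi+2\delta)$. Here $\lambda\le1$ always, and the hypothesis of (c) is equivalent to $\lambda\ge0$. In (d), take $G=G_3$. In each of (b)--(d), the table shows that $L$ has gap at most $\xi$ and that $\sup|L-\hat L|\le\delta$.

To realize these losses by data, let the data space be the set of all the above functions $L$ and $\hat L$ as $\bu$ varies. Put $l(\w,d)=d(\w)$ and use the metric $\sup_{\w}|d(\w)-d'(\w)|/\tilde\rho$. It is finite, because each function is within bounded distance of the rescaled $G_3$. Let $\mathcal P$ and $\hat{\mathcal P}$ be the point masses at $L$ and $\hat L$. Then $l$ is $\tilde\rho$-Lipschitz in the data and does not depend on $\bu$, the gradient noise is zero, and $\tilde\rho W(\mathcal P,\hat{\mathcal P})=\sup|L-\hat L|$.

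Now draw $\bu$ uniformly. The server's initial information is independent of $\bu$: in (a) and (d) the source is fixed, and in (b) and (c) the server retains only the model $\bo$. By Lemma \ref{lem:cone}, \eqref{eq:converse} holds on average over $\bu$, and hence for some $\bu$.
\end{IEEEproof}

\begin{remark}
Cases (b) and (c) treat the pre-trained model as an arbitrary $\xi$-accurate minimizer of the source loss. Cases (a) and (d) do not depend on how pre-training is done, since the server knows the source loss completely.
\end{remark}

\section{Optimal Joint Design of Local Training and Transmission}
\subsection{Problem Formulation}
We now optimize over protocols. The problem is
\begin{align*}
\text{(P1)}:\quad \Upsilon_q=\inf_{\text{protocols}}\ \sup_{\text{instances}}\ \E\|\nabla\hat L(\hat\w)\|^2,
\end{align*}
where the protocols are two-stage and obey the budgets of Section II-D, and the instances satisfy Assumption 3. Protocols may depend on the constants in the assumptions. We write $\Upsilon_q^{\rm two}(\xi,\delta)$ for the same value under Assumption 4, and $\Upsilon_q^{\rm joint}(\delta)$ for the value over joint protocols under Assumption 4 with $\xi=0$.

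\subsection{Proposed Solution to Problem (P1)}
Fix $t>0$, let $\eps^2=2\rho\Delta/A(t)$, and normalize the target loss as $F(\bv)=(\rho/\eps^2)\hat L(\eps\bv/\rho)$. Then $F$ is $1$-smooth, its gap is at most $A/2$, and $\nabla\hat L(\eps\bv/\rho)=\eps\nabla F(\bv)$. Its stochastic gradients have variance at most $\alpha^2/\eps^2$.

An update $\bv$ sent at SNR $t^2$ arrives with noise of size $\|\bv\|/t$. Longer updates thus make more progress but suffer more noise. To track both effects, let $\bZ\sim\mathcal N(\bo,\bm I/q)$ and define, for $r\ge0$,
\[
\Phi(\bv,r)=\E[F(\bv+r\bZ)],\qquad J(\bv,r)=\E\|\nabla F(\bv+r\bZ)\|^2 .
\]
We write $\nabla\Phi(\bv,r)=\E[\nabla F(\bv+r\bZ)]$ for the gradient in $\bv$. Our goal is a pair with $\|\bv\|\le tr$ and $J(\bv,r)$ at most slightly above one.

\begin{lemma}\label{lem:smooth}
The function $\Phi(\cdot,r)$ is $1$-smooth. For all $\bv$ and $r'\ge r\ge0$,
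\begin{align}
\Phi(\bv,r')&\le\Phi(\bv,r)+(r'^2-r^2)/2,\label{eq:s1}\\
J(\bv,r)&\le\|\nabla\Phi(\bv,r)\|^2+r^2,\label{eq:s2}\\
J(\bv,r)&\le2\big(\Phi(\bv,r)-\inf F\big).\label{eq:s3}
\end{align}
\end{lemma}
\begin{IEEEproof}
Averaging preserves smoothness. Since $\E\bZ=\bo$ and $\E\|\bZ\|^2=1$,
\[
\partial_r\Phi(\bv,r)=\E\langle\nabla F(\bv+r\bZ)-\nabla F(\bv),\bZ\rangle\le r,
\]
which gives \eqref{eq:s1}. The variance of $\nabla F(\bv+r\bZ)$ is at most $\E\|\nabla F(\bv+r\bZ)-\nabla F(\bv)\|^2\le r^2$, which gives \eqref{eq:s2}. A gradient step of unit step size shows that $\|\nabla F\|^2\le2(F-\inf F)$ pointwise, and averaging gives \eqref{eq:s3}.
\end{IEEEproof}

Algorithm 1 performs normalized descent on $\Phi$ while keeping $r$ equal to the distance traveled divided by $t$. It stops as soon as \eqref{eq:s2} certifies success. If this never happens, the loss has fallen far enough for \eqref{eq:s3} to certify success.

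\begin{algorithm}[h]
\caption{Local training with growing noise}
\begin{algorithmic}[1]
\State {\bf Input} $t>0$ and a tolerance $\eta\in(0,1]$.
\State Set $N=\lceil t^2/(2\eta\kappa)\rceil$, $\gamma=t^2/(\kappa N)$, $\bv_0=\bo$, and $r_n=n\gamma/t$ for $0\le n\le N$.
\For{$n=0,\dots,N-1$}
\State Estimate $\nabla\Phi(\bv_n,r_n)$ by a vector $\bg_n$, using local samples.
\If{$\|\bg_n\|\le\sqrt{1-r_n^2}+2\eta$}
\State {\bf Output} $(n,\bv_n)$ and stop.
\EndIf
\State Set $\bv_{n+1}=\bv_n-\gamma\,\bg_n/\|\bg_n\|$.
\EndFor
\State {\bf Output} $(N,\bv_N)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:descent}
The output $(n,\bv_n)$ of Algorithm 1 always satisfies $\|\bv_n\|\le tr_n$ and $r_n\le t/\kappa$. If every estimate has error at most $\eta$ in Euclidean norm, then $J(\bv_n,r_n)\le(1+3\eta)^2$.
\end{lemma}
\begin{IEEEproof}
We have $\|\bv_n\|\le n\gamma=tr_n$ and $r_N=t/\kappa<1$. If the algorithm stops at $n<N$, then \eqref{eq:s2} gives
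\[
J(\bv_n,r_n)\le\big(\sqrt{1-r_n^2}+3\eta\big)^2+r_n^2\le(1+3\eta)^2 .
\]
Otherwise, smoothness and $\gamma\le2\eta$ give, for every $n<N$,
\[
\Phi(\bv_{n+1},r_n)-\Phi(\bv_n,r_n)\le-\gamma(\|\bg_n\|-\eta)+\frac{\gamma^2}{2}\le-\gamma\sqrt{1-r_n^2}.
\]
We use \eqref{eq:s1} to pass from $r_n$ to $r_{n+1}$ and sum over $n$. Since $\gamma=t(r_{n+1}-r_n)$ and $\sqrt{1-r^2}$ is decreasing,
\[
\Phi(\bv_N,r_N)\le F(\bo)+\frac{t^2}{2\kappa^2}-t\int_0^{t/\kappa}\sqrt{1-r^2}\,dr=F(\bo)-\frac{t\arctan t}{2},
\]
because the integral equals $\frac12(\arctan t+t/\kappa^2)$. As $F(\bo)-\inf F\le(1+t\arctan t)/2$, inequality \eqref{eq:s3} yields $J(\bv_N,r_N)\le1$.
\end{IEEEproof}

It remains to deliver $\bv_n+r_n\bZ$ to the server. Define
\begin{align}\label{eq:x}
\bx=\sqrt q\,\bv_n/r_n\quad(\bx=\bo\text{ if }n=0),\qquad\text{so that }\|\bx\|^2\le qt^2 .
\end{align}
If the server receives $\bm Y\sim\mathcal N(\bx,\bm I)$ and knows $n$, then $r_n\bm Y/\sqrt q$ has exactly the required distribution. This leads to the following guarantee for uncoded transmission.

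\begin{theorem}\label{thm:alg}
Let Assumptions 1--3 hold, and let $q\ge1$, $t>0$, $\eta\in(0,1]$, and $\eps^2=2\rho\Delta/A(t)$. Suppose that one device has $q$ uses of a Gaussian channel at SNR $t^2$, and can also deliver one index in $\{0,\dots,N\}$ without error, where $N\le2\kappa/\eta$. By running Algorithm 1 and sending $n$ and the uncoded vector \eqref{eq:x}, it achieves
\[
\E\|\nabla\hat L(\hat\w)\|^2\le(1+16\eta)\,\eps^2,\qquad\text{where }\hat\w=\frac{\eps\,r_n}{\rho\sqrt q}\,\bm Y .
\]
The number of sample gradients used does not depend on $q$ and is
\[
O\Big(\frac{1}{\eta^{3}}\cdot\frac{\rho\Delta}{\eps^2}\Big(1+\frac{\alpha^2}{\eps^2}\Big)\ln\frac{4\rho\Delta}{\eta\eps^2}\Big).
\]
\end{theorem}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

For arbitrary bandwidths and several devices, the same Gaussian perturbation can be produced digitally.

\begin{lemma}\label{lem:digital}
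In the large-model regime, fix $\eta\in(0,1]$ and $t>0$ with $\ln\kappa(t)<c$. Then
\[
\limsup_{q\to\infty}\Upsilon_q\le(1+3\eta)^2\,\frac{2\rho\Delta}{A(t)} .
\]
\end{lemma}
\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

We can now state the main result.

\begin{theorem}\label{thm:main}
In the large-model regime, let $c$ be given by \eqref{eq:c} and let $t=\sqrt{e^{2c}-1}$. Then
\begin{align}\label{eq:main}
\lim_{q\to\infty}\Upsilon_q=\frac{2\rho\Delta}{1+t\arctan t}.
\end{align}
Under Assumption 4, as $q\to\infty$,
\begin{align}
\frac{2\rho(\xi+2\delta)}{A+1}-o(1)\le\ &\Upsilon_q^{\rm two}(\xi,\delta)\le\frac{2\rho(\xi+2\delta)}{A}+o(1),\label{eq:two}\\
\frac{4\rho\delta}{A+1+2\kappa}-o(1)\le\ &\Upsilon_q^{\rm joint}(\delta)\le\Upsilon_q^{\rm two}(0,\delta)\le\frac{4\rho\delta}{A}+o(1).\label{eq:joint}
\end{align}
If $\xi\,t\arctan t\ge2\delta$, then $\Upsilon_q^{\rm two}(\xi,\delta)$ converges to $2\rho(\xi+2\delta)/A$.
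\end{theorem}
\begin{IEEEproof}
For the lower bounds, fix $t'>t$ and take $b=q^{2/3}$. Condition \eqref{eq:cond} holds for $t'$ and all large $q$, and $e^{-b}+3C/b^2\to0$. Apply Theorem \ref{thm:converse} with $t'$ and let $t'\downarrow t$. If the hypothesis of case (c) holds at $t$, it also holds at $t'$.

For the upper bounds, apply Lemma \ref{lem:digital} with $t'<t$, and let $t'\uparrow t$ and $\eta\downarrow0$. Under Assumption 4, use $\Delta=\xi+2\delta$. Every two-stage protocol is also a joint protocol.
\end{IEEEproof}

\begin{remark}
Theorem \ref{thm:main} has the following consequences.
\begin{itemize}
\item {\bf The uplink load in \cite{Lyu} can be reduced from linear to logarithmic in $\rho\Delta/\eps^2$, and no further.} After $N$ rounds, the fine-tuning bound of \cite[Lemma III.1]{Lyu} is at best $2\rho\Delta/N$. Certifying an accuracy $\eps^2<2\rho\Delta$ with that bound takes at least $2\rho\Delta/\eps^2$ gradient uploads per device. By \eqref{eq:main}, the threshold for the total load is $\frac12\log_2(1+t_\eps^2)$ bits per parameter, where $A(t_\eps)=2\rho\Delta/\eps^2$. As $\eps\to0$, this is $\log_2\frac{4\rho\Delta}{\pi\eps^2}+o(1)$.
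\item {\bf The delay-energy trade-off of the uplink is explicit.} Accuracy $\eps^2$ is attainable for large $q$ if $c>\frac12\ln(1+t_\eps^2)$, and unattainable if $c<\frac12\ln(1+t_\eps^2)$. For one device whose power limit is inactive, the boundary is
\[
\bar E=\frac{N_0W_1\bar\tau}{g_1}\Big[(1+t_\eps^2)^{1/(2W_1\bar\tau)}-1\Big].
\]
\item {\bf Uncoded transmission is asymptotically optimal at every SNR when there is one link and one channel use per parameter.} In this case $c=\frac12\ln(1+{\rm SNR})$, so $t=\sqrt{\rm SNR}$. Theorem \ref{thm:alg} then approaches \eqref{eq:main} with an index whose length does not depend on $q$. This is consistent with \cite{Jha}, where individual gradients are sent instead of a trained model.
\item {\bf Merging the two stages has a bounded worst-case benefit.} By \eqref{eq:joint}, the ratio $\Upsilon_q^{\rm two}(0,\delta)/\Upsilon_q^{\rm joint}(\delta)$ is asymptotically at most $1+(1+2\kappa)/A$. This is at most $4$ by \eqref{eq:Akappa}, and tends to $1+4/\pi$ as $t\to\infty$.
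\end{itemize}
\end{remark}

\begin{remark}\label{rem:quad}
Convex quadratics are easier than the worst case. Let $F(\bv)=\frac12\sum_i\lambda_i(v_i-v_i^*)^2$ with $0\le\lambda_i\le1$. Then $\nabla\Phi=\nabla F$, and minimizing the right side of \eqref{eq:s2} with $r=\|\bv\|/t$ gives
\[
J\le\sum_i\frac{\lambda_i^2v_i^{*2}}{1+\lambda_i^2t^2}\le\frac{F(\bo)}{t}\le\frac{A}{2t}.
\]
The last quantity is below one for $t\ge1$ and tends to $\pi/4$.
\end{remark}

\section{Numerical Results}
Table I evaluates the formulas above; no training experiments are involved. The second column is the factor by which the uplink reduces the worst-case squared gradient norm from its value $2\rho\Delta$ at the pre-trained model. The third column is the load $12\lceil A\rceil$ at which the FedSGD bound of \cite{Lyu} certifies the same accuracy. It assumes noiseless gradients, $K=3$, and $4$ bits per gradient entry, which is close to the GoogLeNet setting of \cite{Lyu}. The last column is the bound $1+(1+2\kappa)/A$, rounded up.

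\begin{table}[h]
\centering
\caption{Large-model limits. Loads are in bits per parameter, summed over devices.}
\begin{tabular}{cccc}
\toprule
Optimal load $\log_2\kappa$ & Reduction $A$ & FedSGD load & Gain from data reuse\\
\midrule
$0.5$ & $1.79$ & $24$ & $\le3.15$\\
$1$ & $2.81$ & $36$ & $\le2.78$\\
$2$ & $6.11$ & $84$ & $\le2.48$\\
$4$ & $25.1$ & $312$ & $\le2.32$\\
$8$ & $402.1$ & $4836$ & $\le2.28$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
We determined the large-model minimax gradient norm of fine-tuning under uplink delay and energy budgets, for smooth losses and identically distributed device data, with free computation, downlink, and shared randomness. A convex loss whose small gradients lie in a cone gave the lower bound, and local training with growing noise attained it. The exact constant for joint protocols remains open within the range \eqref{eq:joint}, as does the constant in \eqref{eq:two} when $\xi\,t\arctan t<2\delta$. It also remains to find an efficient encoder for general bandwidths, and to determine the limit when computation is charged or device data are heterogeneous.

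\begin{appendix}
\subsection{Proof of Lemma \ref{lem:hard}}
For a continuous convex function $\varphi$ on $[-1,1]$, define
\begin{align}\label{eq:conj}
H_\varphi(\w)=\max_{\|\bp\|\le1}\Big\{\langle\bp,\w\rangle-\tfrac12\|\bp\|^2-\varphi(\langle\bp,\bu\rangle)\Big\}.
\end{align}
This is the conjugate of a closed $1$-strongly convex function. It is therefore convex and $1$-smooth, and $\nabla H_\varphi(\w)$ is the unique maximizer in \eqref{eq:conj} \cite{Nesterov}. We use three further properties.

First, $\inf H_\varphi=-\varphi(0)$. Indeed, $\bp=\bo$ gives $H_\varphi\ge-\varphi(0)$, and equality holds at $\w=m\bu$ for any subgradient $m$ of $\varphi$ at $0$.

Second, $H_\varphi(\bo)=-\min_{|s|\le1}\{s^2/2+\varphi(s)\}$. Suppose that $\varphi(-1)=0$. If $\varphi\ge0$, then the gap of $H_\varphi$ is at most $\varphi(0)$. If $\varphi'\ge1$ almost everywhere, then the minimum is attained at $s=-1$, and the gap equals $\varphi(0)-1/2$.

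Third, if $0\le\psi-\varphi\le M$ on $[-1,1]$, then $0\le H_\varphi-H_\psi\le M$. Hence $G=H_\varphi-M/2$ satisfies $2\sup|H_\psi-G|\le M$.

\emph{The target.} Let $F_{\bu}=H_\psi$, where $\psi(-1)=0$ and
\[
\psi'(s)=\begin{cases}t\sqrt{1-s^2}-s,&-1\le s\le-1/\kappa,\\ \kappa,&-1/\kappa\le s\le1.\end{cases}
\]
The two expressions agree at $s=-1/\kappa$. On $(-1,-1/\kappa)$, we have $\psi''(s)=t|s|/\sqrt{1-s^2}-1\ge0$. Thus $\psi$ is convex and continuously differentiable, and $\psi'\ge\psi'(-1)=1$. The gap of $F_{\bu}$ is
\begin{align*}
\psi(0)-\frac12&=\int_{-1}^0\big(s+\psi'(s)\big)\,ds=t\int_{1/\kappa}^1\sqrt{1-s^2}\,ds+1-\frac1{2\kappa^2}\\
&=\frac t2\Big(\arctan t-\frac t{\kappa^2}\Big)+1-\frac1{2\kappa^2}=\frac A2 .
\end{align*}
In particular, $\psi(0)=(A+1)/2$ and $\psi(1)=(A+1)/2+\kappa$.

\emph{The cone.} For all $s\in[-1,1]$, we have $s+\psi'(s)\ge t\sqrt{1-s^2}$. This is an equality on the first interval, and on the second it is the Cauchy--Schwarz inequality $t\sqrt{1-s^2}-s\le\kappa$.

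Suppose that $\bp=\nabla F_{\bu}(\w)$ has norm below one, and let $s=\langle\bp,\bu\rangle$. The maximizer in \eqref{eq:conj} is then interior, so $\w=\bp+\psi'(s)\bu$. Consequently,
\[
\langle\w,\bu\rangle=s+\psi'(s)\ge t\sqrt{1-s^2}>t\|\bp-s\bu\|=t\|\w-\langle\w,\bu\rangle\bu\|,
\]
which means that $\w\in\mathcal C_{\bu}$.

\emph{The sources.} Define $\varphi_1$ and $\varphi_2$ by $\varphi_j(-1)=0$, by $\varphi_j'=\psi'$ on $(0,1]$, and by
\[
\varphi_1'=\lambda\psi',\qquad\varphi_2'=1+\lambda(\psi'-1)\qquad\text{on }[-1,0).
\]
Both derivatives are nondecreasing and at most $\psi'$. Hence $\varphi_j$ is convex and $0\le\psi-\varphi_j\le\psi(0)-\varphi_j(0)$. Furthermore, $\varphi_1\ge0$ with $\varphi_1(0)=\lambda(A+1)/2$, and $\varphi_2'\ge1$ with $\varphi_2(0)=1+\lambda(A-1)/2$. The second and third properties now give $G_1$ and $G_2$.

Finally, take $\varphi_3=0$. Then $H_{\varphi_3}$ has gap zero and does not depend on $\bu$, and $0\le\psi-\varphi_3\le\psi(1)$. The third property gives $G_3$.

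\subsection{Proof of Lemma \ref{lem:cone}}
Let $\bm e^*$ attain the maximum in \eqref{eq:C}. List all channel uses in time order, breaking ties arbitrarily. If use $i$ belongs to device $k$, put $x_i=\sqrt{a_k}X_i$ and $s_i=a_ke_k^*/n_k$. Then $Y_i=x_i+Z_i$ and $C=\frac12\sum_i\ln(1+s_i)$. The realized energy vector $\bm e$ lies in the convex set $\mathcal S$, so first-order optimality of $\bm e^*$ gives
\begin{align}\label{eq:kkt}
\sum_i\frac{x_i^2-s_i}{1+s_i}=\sum_k\frac{a_k(e_k-e_k^*)}{1+a_ke_k^*/n_k}\le0 .
\end{align}

Let $S$ collect all shared and private randomness. Each $x_i$ is a function of $\bu$, $S$, and the earlier outputs. Let $\mathbb P$ be the joint law of $(\bu,S,\{Y_i\})$. Let $\mathbb Q$ be the law under which $(\bu,S)$ is unchanged and the $Y_i\sim\mathcal N(0,1+s_i)$ are independent of it and of each other. Then
\begin{align*}
\ln\frac{d\mathbb P}{d\mathbb Q}&=\sum_i\Big[\frac12\ln(1+s_i)+\frac{Y_i^2}{2(1+s_i)}-\frac{Z_i^2}{2}\Big]\\
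&=C+\sum_i\frac{x_i^2-s_i}{2(1+s_i)}+\underbrace{\sum_i\frac{2x_iZ_i+s_i(1-Z_i^2)}{2(1+s_i)}}_{\triangleq\,M}\le C+M .
\end{align*}
Under $\mathbb P$, the terms of $M$ are martingale differences. Using \eqref{eq:kkt} and $s/(1+s)\le\ln(1+s)$, we obtain
\[
\E[M^2]=\E\sum_i\frac{x_i^2+s_i^2/2}{(1+s_i)^2}\le\frac32\sum_i\frac{s_i}{1+s_i}\le3C .
\]
By Chebyshev's inequality, every event $\mathcal A$ therefore satisfies
\begin{align}\label{eq:com}
\mathbb P(\mathcal A)\le e^{C+b}\,\mathbb Q(\mathcal A)+3C/b^2 .
\end{align}

Under $\mathbb Q$, the output $\hat\w$ is independent of $\bu$. The event $\hat\w\in\mathcal C_{\bu}$ requires that $\hat\w\ne\bo$ and that $\bu$ lie within angle $\theta=\arcsin(1/\kappa)$ of $\hat\w$. Substituting $\sin\phi=z/\kappa$ gives
\[
\int_0^\theta\sin^{q-2}\phi\,d\phi=\kappa^{-(q-1)}\int_0^1\frac{z^{q-2}\,dz}{\sqrt{1-z^2/\kappa^2}}\le\kappa^{-(q-1)}\int_0^{\pi/2}\sin^{q-2}\phi\,d\phi .
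\]
Hence $\mathbb Q(\hat\w\in\mathcal C_{\bu})\le\kappa^{-(q-1)}\le e^{-C-2b}$, and \eqref{eq:com} completes the proof.

\subsection{Proof of Theorem \ref{thm:alg}}
We first specify the estimates, using the standard median-of-means method \cite{Hsu}. A stochastic gradient of $F$ at $\bv_n+r_n\bZ$, with a fresh $\bZ$ and a fresh sample, has mean $\nabla\Phi(\bv_n,r_n)$. Its variance is at most $V\triangleq1+\alpha^2/\eps^2$.

Form $m$ independent averages, each of $\lceil36V/\eta^2\rceil$ such gradients. By Markov's inequality, each average is within $\eta/3$ of the mean with probability at least $3/4$. By Hoeffding's inequality, more than half of them are this close, except with probability $e^{-m/8}$. Let $\bg_n$ be an average that lies within $2\eta/3$ of more than half of the averages, or the first average if none does. On the preceding event such an average exists, and it is within $\eta$ of the mean because two majorities intersect.

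With $m=\lceil8\ln(4\kappa^2N/\eta)\rceil$, all estimates are accurate except with probability $\eta/(4\kappa^2)$. Since $N\le2\kappa/\eta$ and $\kappa\le A=2\rho\Delta/\eps^2$, the total count $Nm\lceil36V/\eta^2\rceil$ has the stated order.

By \eqref{eq:x}, the transmission meets the SNR constraint. Given $(n,\bv_n)$, the vector $r_n\bm Y/\sqrt q$ is distributed as $\bv_n+r_n\bZ$. Hence $\E\|\nabla\hat L(\hat\w)\|^2=\eps^2\,\E[J(\bv_n,r_n)]$. Even when an estimate fails, $\|\nabla F(\bo)\|^2\le A$ and smoothness give
\[
J(\bv_n,r_n)\le2A+2(\|\bv_n\|^2+r_n^2)\le2A+2t^2\le4\kappa^2 .
\]
Lemma \ref{lem:descent} now yields $\E[J(\bv_n,r_n)]\le(1+3\eta)^2+\eta\le1+16\eta$.

\subsection{Proof of Lemma \ref{lem:digital}}
We work with the normalized loss $F$. The server replaces any final output of norm above $t+2$ by $\bo$. The gradient norm at its output is then always at most $\sqrt A+t+2$, which does not depend on $q$. Events of probability $o(1)$ thus contribute $o(1)$ to the objective. All estimates below are uniform over instances.

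\emph{Step 1: The devices agree on an update.} Every device runs Algorithm 1. At each step, it uses the estimator of Appendix C with accuracy $\eta/q^2$ and failure probability $1/q$, which takes a number of samples polynomial in $q$. It then rounds each coordinate to the nearest point of a grid of spacing $\eta/\sqrt q$, shifted by a fresh uniform offset from the shared seed.

Two numbers at distance $z$ round differently with probability at most $z\sqrt q/\eta$. An accurate estimate has $\ell_1$ error at most $\eta/q^{3/2}$. It therefore rounds to the same vector as the exact gradient, except with probability $1/q$, and that vector is within $\eta/2$ of the exact gradient. By induction over the steps, with probability at least $1-2KN/q$, all devices obtain the same pair $(n,\bv_n)$. On this event, $J(\bv_n,r_n)\le(1+3\eta)^2$ by Lemma \ref{lem:descent}.

\emph{Step 2: The update is encoded.} Let $\bx$ be as in \eqref{eq:x}, and let $f$ be the density of $\mathcal N(\bx,\bm I)$ with respect to $\mathcal N(\bo,\kappa^2\bm I)$. For $\bm G\sim\mathcal N(\bo,\bm I)$,
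\[
\ln f(\bx+\bm G)=q\ln\kappa+\frac{\|\bx\|^2-qt^2}{2\kappa^2}+\frac{2\langle\bx,\bm G\rangle+t^2(q-\|\bm G\|^2)}{2\kappa^2}.
\]
The second term is nonpositive. The third has mean zero and variance at most $q(t^2+t^4/2)/\kappa^4\le q/2$. With $b=q^{2/3}$, the set $\mathcal T=\{f\le\kappa^qe^b\}$ thus has probability $1-\zeta$ under $\mathcal N(\bx,\bm I)$, where $\zeta\le q^{-1/3}/2$.

A fresh part of the seed specifies $\lceil\kappa^qe^{2b}\rceil$ independent candidates $\bm V_j\sim\mathcal N(\bo,\kappa^2\bm I)$. Using shared coins, the devices accept candidate $j$ with probability $\mathbf 1_{\mathcal T}(\bm V_j)f(\bm V_j)/(\kappa^qe^b)$. No candidate is accepted with probability at most $\exp(-(1-\zeta)e^b)=o(1)$, in which case they choose $j=1$. Otherwise they choose the first accepted candidate, whose law is $\mathcal N(\bx,\bm I)$ conditioned on $\mathcal T$.

Given acceptance, the law of $\hat\bv=r_n\bm V_j/\sqrt q$ is at most $(1-\zeta)^{-1}$ times the law of $\bv_n+r_n\bZ$. Therefore
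\[
\E\|\nabla F(\hat\bv)\|^2\le\frac{J(\bv_n,r_n)}{1-\zeta},\qquad\Pr(\|\hat\bv\|>t+2)\le\frac{\Pr(\|\bZ\|>2)}{1-\zeta}=o(1).
\]

\emph{Step 3: The message is transmitted.} The common message $(n,j)$ has length $q\ln\kappa+o(q)$ nats. The devices split it in proportion to the $K$ terms of \eqref{eq:c} at the maximizer. Since $\ln\kappa<c$, every link that is used operates strictly below its capacity. At any such rate, the Gaussian channel has codes whose codewords all meet the energy constraint and whose maximal error probability tends to zero \cite[Ch.~9]{Cover}. The server thus recovers $\hat\bv$ with probability $1-o(1)$ and rescales it by $\eps/\rho$. Altogether, $\E\|\nabla\hat L(\hat\w)\|^2\le\big((1+3\eta)^2+o(1)\big)\eps^2$, which proves the lemma.
\end{appendix}

\end{document}
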